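# Near-sufficient statistics and the loss of Neyman-Pearson area: The exact bound for finite models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Verdú showed that, for a dominated data model on a standard observation space, a statistic is sufficient exactly when it preserves the relative information spectra of all pairs of hypotheses, or merely the areas of their Neyman-Pearson regions. Under the same assumptions, this paper replaces that equivalence by inequalities valid for every statistic. If the model has $M$ members and no pairwise area drops by more than $\varepsilon$, then Le Cam's deficiency and insufficiency are at most $\psi((M-1)\sqrt\varepsilon)$, where $\psi$ interpolates $x/(1+x)$ linearly between the integers. The bound is attained for every $M\ge2$ and $\varepsilon\in[0,1]$. For dominated models of any cardinality, we give a bound, pointwise in the parameter, that yields sufficiency at $\varepsilon=0$. Over models whose Shtarkov sum is at most $\Lambda\in[2,\infty)$, the worst case has order $\min\{1,\Lambda^{1/2}\varepsilon^{1/4}\}$. For finite models, we also find, up to universal constants, the largest insufficiency compatible with a given loss in each of five other pairwise criteria.

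**Keywords:** sufficient statistics; deficiency; insufficiency; Neyman-Pearson region; NP-divergence; relative information spectra

**Mathematics Subject Classification:** 62B05, 62B10, 62B15, 62F03, 94A17

## 1. Introduction

Fisher [1] called a statistic sufficient when the conditional law of the data given the statistic is free of the parameter. Blackwell [2] asked instead that the data can be simulated from the statistic. Halmos and Savage [3] discovered that, in a dominated model, sufficiency can be checked two hypotheses at a time. For a pair, it amounts to the preservation of a finite relative entropy [4], of a finite strictly convex $f$-divergence [5], or of the power of the best tests [6].

Verdú [7, Theorem 18] gathered these criteria into one equivalence theorem and added new ones. One is $I$-sufficiency, the preservation of the relative information spectra. Another is the preservation of the NP-divergence $|P\otimes Q-Q\otimes P|$, which is twice the area of the Neyman-Pearson region [7, Theorem 21]. An earlier form of that area formula is credited to Torgersen [8] in [9].

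These equivalences are silent about statistics that lose a little. Le Cam introduced *deficiency* [10] and *insufficiency* [11] to measure the failure of Blackwell's and Fisher's conditions, respectively. Both involve the whole model and an optimization over random transformations. Pairwise figures of merit for nearly sufficient statistics are proposed in [7, Item 86], without operational guarantees. We ask how far from sufficient a statistic can be when all its pairwise losses are small.

The closest earlier results are the following.

- For two hypotheses, deficiency is the largest loss of Bayes testing risk; see [8, 12].
- Also for two hypotheses, Narasimhan and Agarwal [13] bound the excess classification risk, and the error of the calibrated posterior, by multiples of the square root of the loss of area under the ROC curve. The square-root order for binary deficiency should therefore be credited to them.
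- Le Cam [11], [14, Chapter 5] bounds insufficiency through Hellinger distances between conditional laws, by estimating the parameter from the statistic. Our reconstructions follow that plug-in idea.
- Perez [15] bounds the increase in Bayes risk by a loss of information computed from the whole model. Mullhaupt and Peng [16] bound a single Neyman-Pearson region by $f$-divergences.

Our main result, Theorem 3, gives the exact worst case for every number of hypotheses and every loss of area. To our knowledge, neither this function nor the optimal orders in Theorems 5 and 6 have been determined before.

The material is arranged in consecutively numbered items. Section 2 fixes the setting. Section 3 proves the basic inequality for two hypotheses. Section 4 solves the problem for finite models. Section 5 treats general dominated models and recovers the equivalence of conditions (a), (c), (d) and (n) of [7, Theorem 18] as the case of zero loss. Section 6 deals with five other criteria from that theorem.

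## 2. Preliminaries

**1.** Logarithms are natural. The total variation norm of a finite signed measure $m$ is $|m|$. For probability measures we put $d(P,Q)=\frac12|P-Q|\in[0,1]$. For an interval or a planar set, $|\cdot|$ denotes length or area.

**2.** *Standing assumptions.* The observation space $(\mathcal Y,\mathscr F)$ is standard. The model $\{P_\theta,\theta\in\Theta\}$ has densities $p_\theta$ with respect to a probability measure $\mu$. The statistic $Z$ is the output of a random transformation (Markov kernel) $P_{Z|Y}$ into an arbitrary measurable space. Its responses to $P_\theta$ and $\mu$ are $Q_\theta$ and $\nu$, and $q_\theta=\mathrm dQ_\theta/\mathrm d\nu$.

Let $K_\theta^z$ be a regular conditional law of $Y$ given $Z=z$ under $\theta$, and put
$$s_{\theta\vartheta}(z)=d(K_\theta^z,K_\vartheta^z).\tag{2.1}$$
Since $\mathscr F$ is countably generated, such distances are measurable in $z$. For the same reason, the norm of a disintegrated signed measure is the integral of the norms on the fibers.

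**3.** A *reconstruction* is a random transformation $R=\{R^z\}$ from $\mathcal Z$ to $\mathcal Y$. Its error under $\theta$ is
$$e_\theta(R)=\int d(K_\theta^z,R^z)\,\mathrm dQ_\theta(z).\tag{2.2}$$
The *insufficiency* and the *deficiency* of $Z$ are
$$\eta=\inf_R\sup_\theta e_\theta(R),\qquad \delta=\inf_R\sup_\theta d\Big(P_\theta,\int R^z\,\mathrm dQ_\theta(z)\Big).\tag{2.3}$$
Classical sufficiency means that some $R$ makes the first supremum zero. Blackwell sufficiency means the same for the second. Convexity of $d$ gives $\delta\le\eta$.

For any prior and any payoff with values in $[0,1]$, the best expected payoff based on $Z$ is within $\delta$ of that based on $Y$, since a rule designed for $Y$ can be applied to a reconstruction.

**4.** Let $C(P,Q)\subset[0,1]^2$ be the set of error probability pairs of all randomized tests between $P$ and $Q$. By [7, Theorem 21(e) and Item 91], for arbitrary $P$ and $Q$,
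$$|C(P,Q)|=\tfrac12|P\otimes Q-Q\otimes P|.\tag{2.4}$$
The *loss of area* is
$$\varepsilon_{\theta\vartheta}=|C(P_\theta,P_\vartheta)|-|C(Q_\theta,Q_\vartheta)|\in[0,1],\qquad \varepsilon=\sup_{\theta,\vartheta}\varepsilon_{\theta\vartheta}.\tag{2.5}$$
Moving each of $P$ and $Q$ by at most $x$ in the distance $d$ changes (2.4) by at most $4x$. A reconstruction cannot increase the area, so
$$\varepsilon\le4\delta\le4\eta.\tag{2.6}$$
Our concern is the opposite direction.

**5.** If $P$ and $Q$ have densities $p$ and $q$, the *relative information spectrum* is $\mathbb F_{P\|Q}(x)=P(\log(p/q)\le x)$, $x\in\mathbb R$. The statistic is *$I$-sufficient* if $\mathbb F_{P_\theta\|P_\vartheta}=\mathbb F_{Q_\theta\|Q_\vartheta}$ for all pairs.

## 3. Two hypotheses

This section shows that the loss of area controls the distance between the conditional laws wherever both hypotheses remain plausible.

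**6.** We begin with a weighted inequality for product measures.

**Lemma 1.** *Let $\mu_i,\nu_i$ be probability measures on a common space and $s_i=d(\mu_i,\nu_i)$, $i=1,2$. For all $A,B\ge0$,*
$$|A\,\mu_1\otimes\mu_2-B\,\nu_1\otimes\nu_2|\ge\max\{As_1+Bs_2,\;As_2+Bs_1\}.\tag{3.1}$$

*Proof.* Choose events with $\mu_i(E_i)-\nu_i(E_i)=s_i$. Put
$$x=\nu_1(E_1),\qquad y=\mu_2(E_2),\qquad m=\max\{xy,(1-x)(1-y)\}.$$
Let $c=(x+y-1)/m$, with $c=0$ if $x+y=1$. Since $x+y-1=xy-(1-x)(1-y)$, we have $|c|\le1$. On the product space define
$$\xi_1=1_{E_1}-x,\qquad \xi_2=1_{E_2}-y,\qquad f=\xi_1+\xi_2+c\,\xi_1\xi_2.$$
As $f$ is nondecreasing in each $\xi_i\in[-1,1]$, evaluating it at the two extreme corners gives
$$-1-c(m-xy)\le f\le1-c\big(m-(1-x)(1-y)\big).$$
If $c>0$ then $m=xy$, and if $c<0$ then $m=(1-x)(1-y)$. In all cases $-1\le f\le1$.

Under $\mu_1\otimes\mu_2$, the variables $\xi_1,\xi_2$ are independent with means $s_1,0$. Under $\nu_1\otimes\nu_2$, they are independent with means $0,-s_2$. Hence the integral of $f$ against the signed measure in (3.1) is $As_1+Bs_2$. Exchanging the two factors gives the other bound. □

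**7. Theorem 1.** *For any two parameters, labeled $0$ and $1$, and all $a,b\ge0$,*
$$\int\min\{aq_0,bq_1\}\,s_{01}\,\mathrm d\nu\le\sqrt{ab\,\varepsilon_{01}}.\tag{3.2}$$

*Proof.* Write $u=aq_0$, $v=bq_1$ and $s=s_{01}$. A prime indicates evaluation at $z'$ instead of $z$. Each of $Y$ and $(Y,Z)$ can be generated from the other without knowing the parameter, so they have the same Neyman-Pearson region. Applying (2.4) to $(Y,Z)$ and to $Z$, and disintegrating, we obtain
$$ab\,\varepsilon_{01}=\iint k(z,z')\,\mathrm d\nu(z)\,\mathrm d\nu(z'),\tag{3.3}$$
where
$$2k(z,z')=\big|uv'\,K_0^z\otimes K_1^{z'}-vu'\,K_1^z\otimes K_0^{z'}\big|-|uv'-vu'|\ge0.$$
By Lemma 1, if $(A,B)$ is the pair $(uv',vu')$ taken in either order, then
$$2k\ge As+Bs'-|A-B|.\tag{3.4}$$

Put $w=\max\{u,v\}$, discard the points with $w=0$, and let $r=\min\{u,v\}/w$. Attach to $z$ the interval $I_z\subset[0,1]$ of length $rs$ and center
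$$c=\begin{cases}r/2,&u\le v;\\ 1-r/2,&u>v.\end{cases}$$
We claim that
$$k(z,z')\ge ww'\,|I_z\cap I_{z'}|.\tag{3.5}$$
By homogeneity we may take $w=w'=1$. The overlap of the intervals is at most the positive part of $\frac12(rs+r's')-|c-c'|$. Since $k\ge0$, it suffices to prove
$$2k\ge rs+r's'-2|c-c'|.\tag{3.6}$$

- If $z$ and $z'$ fall in the same case of the definition of $c$, then $\{uv',vu'\}=\{r,r'\}$ and $2|c-c'|=|r-r'|$. Thus (3.6) is (3.4) with $(A,B)=(r,r')$.
- Otherwise $\{uv',vu'\}=\{rr',1\}$ and $2|c-c'|=2-r-r'$. By symmetry assume $s\le s'$, and take $(A,B)=(rr',1)$. The right side of (3.4) exceeds that of (3.6) by $(1-r')(s'-rs+1-r)\ge0$.

This proves (3.5). Now let $H(x)=\int w(z)1\{x\in I_z\}\,\mathrm d\nu(z)$. Then
$$ab\,\varepsilon_{01}\ge\int_0^1H^2\,\mathrm dx\ge\Big(\int_0^1H\,\mathrm dx\Big)^2=\Big(\int\min\{u,v\}\,s\,\mathrm d\nu\Big)^2,$$
by (3.3) and (3.5), the Cauchy-Schwarz inequality, and Tonelli's theorem. □

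**8.** The loss of area also measures the failure of $I$-sufficiency. The next result is a quantitative form of [7, Theorem 21(d)] for a pair and its image under a statistic.

**Theorem 2.** *With $F=\mathbb F_{P_1\|P_0}$ and $G=\mathbb F_{Q_1\|Q_0}$,*
$$\int_{\mathbb R}(F-G)^2\,\mathrm e^{-x}\,\mathrm dx\le\varepsilon_{01}\le2\sup_x|F(x)-G(x)|.\tag{3.7}$$

*Proof.* For independent $Y\sim P_1$ and $Z'\sim Q_1$,
$$1-\tfrac12|P_1\otimes Q_0-P_0\otimes Q_1|=\mathbb E\min\Big\{\frac{p_0}{p_1}(Y),\frac{q_0}{q_1}(Z')\Big\}=\int FG\,\mathrm e^{-x}\,\mathrm dx.\tag{3.8}$$
The same identity holds for two copies of either pair. Together with (2.4), it gives $\varepsilon_{01}=\int(G^2-F^2)\mathrm e^{-x}\mathrm dx$.

Data processing in the second factor of (3.8) gives $\int F(G-F)\mathrm e^{-x}\mathrm dx\ge0$, which is the left inequality. The right one follows from $\int F\mathrm e^{-x}\mathrm dx=\mathbb E[(p_0/p_1)(Y)]\le1$ and the same bound for $G$. □

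## 4. Finite data models

**9.** Let $\psi$ be the increasing piecewise linear function that agrees with $x/(1+x)$ at the nonnegative integers:
$$\psi(x)=\frac{r-1}{r+1}+\frac{x}{r(r+1)},\qquad r-1\le x\le r,\quad r=1,2,\dots\tag{4.1}$$
It satisfies $\psi(x)\le x/2$, with equality on $[0,1]$.

**Theorem 3.** *Let $|\Theta|=M$, with $2\le M<\infty$.*

*(a) If $\lambda$ is the largest eigenvalue of the symmetric matrix $[\sqrt{\varepsilon_{ij}}]$, then*
$$\delta\le\eta\le\psi(\lambda)\le\psi\big((M-1)\sqrt\varepsilon\big).\tag{4.2}$$

*(b) For every such $M$ and every $\varepsilon\in[0,1]$, there are a model and a statistic on finite alphabets, with loss of area $\varepsilon$, for which equality holds throughout (4.2).*

*Proof.* (a) The matrix has zero diagonal and entries in $[0,\sqrt\varepsilon]$, so $0\le\lambda\le(M-1)\sqrt\varepsilon$. It remains to prove $\eta\le\psi(\lambda)$.

Each $e_i(R)$ is convex in $R$. Therefore the set of vectors that dominate $(e_1(R),\dots,e_M(R))$ coordinatewise for some $R$ is convex. It is disjoint from $(-\infty,\eta)^M$. A separating hyperplane provides a probability vector $\pi$ such that
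$$\eta\le\sum_i\pi_ie_i(R)\quad\text{for all }R.\tag{4.3}$$

Choose $r\in\{1,\dots,M-1\}$ with $r-1\le\lambda\le r$, and put
$$b=\frac2{r(r+1)},\qquad \alpha_k=b\,[r+1-k]^+,\quad k\ge1.$$
The $\alpha_k$ sum to one. For each $z$, rank the weights $w_i=\pi_iq_i(z)$ as $w_{(1)}\ge\dots\ge w_{(M)}$, breaking ties by index, and define
$$R^z=\sum_{k=1}^r\alpha_kK_{(k)}^z.$$
For the parameter of rank $l$,
$$d(K_{(l)}^z,R^z)\le\sum_{k\ne l}\alpha_k\,s_{(k)(l)}\tag{4.4}$$
$$\le b\sum_{k<l}s_{(k)(l)}+\sum_{k<l}\alpha_{k+1}+\sum_{k>l}\alpha_k\tag{4.5}$$
$$=b\sum_{k<l}s_{(k)(l)}+\frac{r-1}{r+1},\tag{4.6}$$
where

- (4.4) ⟸ convexity of $d$.
- (4.5) ⟸ $\alpha_k\le b+\alpha_{k+1}$ and $0\le s_{ij}\le1$.
- (4.6) ⟸ the last two sums in (4.5) add up to $1-\alpha_1$.

Multiply by $w_{(l)}$, which equals $\min\{w_{(k)},w_{(l)}\}$ for $k<l$. Then sum over $l$ and integrate. Using (4.3) and Theorem 1,
$$\begin{aligned}\eta&\le\frac{r-1}{r+1}+b\sum_{i<j}\int\min\{\pi_iq_i,\pi_jq_j\}\,s_{ij}\,\mathrm d\nu\\ &\le\frac{r-1}{r+1}+\frac b2\sum_{i,j}\sqrt{\pi_i}\,\sqrt{\varepsilon_{ij}}\,\sqrt{\pi_j}\;\le\;\psi(\lambda),\end{aligned}$$
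because $(\sqrt{\pi_i})$ is a unit vector.

(b) Put $x=(M-1)\sqrt\varepsilon$, and let $N$ take values in $\{\lfloor x\rfloor,\lceil x\rceil\}$ with mean $x$. Let $Y=\theta$. Let $Z$ be the unordered set consisting of $Y$ and $N$ other parameters, drawn uniformly without replacement.

For $i\ne j$, the measures $Q_i$ and $Q_j$ agree on the sets containing both $i$ and $j$. Those sets have total mass $x/(M-1)=\sqrt\varepsilon$, and elsewhere the supports are disjoint. By (2.4), $|C(Q_i,Q_j)|=1-\varepsilon$, whereas $|C(P_i,P_j)|=1$.

Under the uniform prior, the posterior given $Z$ is uniform on $Z$. Every guess of $\theta$ from $Z$ therefore errs with probability at least $\mathbb E[N/(N+1)]=\psi(x)$, while $Y$ reveals $\theta$. Item 3 gives $\delta\ge\psi(x)$. □

Posteriors that are uniform on sets of two consecutive sizes are also extremal in the Feder-Merhav bounds between entropy and error probability [17], where they produce a similar broken line.

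**10.** Consider sequences of models with $M_n$ members and statistics with loss of area at most $\varepsilon_n$. By Theorem 3, $\delta_n\to0$ for all such sequences if and only if $M_n^2\varepsilon_n\to0$. The same is true of $\eta_n$.

## 5. Dominated data models

**11.** For infinite $\Theta$, a small loss of area does not force a small deficiency. Take $Y=\theta\in\{1,2,\dots\}$. Apply the statistic of Theorem 3(b) with $N=1$ to the first $M$ parameters, and reveal the others. Then $\varepsilon=(M-1)^{-2}$ and $\delta\ge\frac12$. What survives in general is a bound for each parameter, attained by a single reconstruction.

**12.** By [3, Lemma 7], a dominated model contains a sequence $P_{\theta_1},P_{\theta_2},\dots$, possibly with repetitions, such that $\bar P=\sum_{k\ge1}8^{-k}P_{\theta_k}$ dominates the model. Let $\bar p$ be the density of $\bar P$.

**Theorem 4.** *For every statistic there is a reconstruction $R$ such that, for all $\theta\in\Theta$,*
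$$e_\theta(R)\le\inf_{\gamma>0}\Big\{\int[p_\theta-\gamma\bar p]^+\mathrm d\mu+\sqrt{\gamma\varepsilon}\Big\}.\tag{5.1}$$
*The right side depends on the statistic only through $\varepsilon$, and tends to zero with $\varepsilon$ for each $\theta$.*

*Proof.* Consider any finite or infinite list of parameters $\theta_k$ with positive summable weights $c_k$. For $\nu$-almost every $z$, the maximum $m(z)=\max_kc_kq_{\theta_k}(z)$ is attained, because the terms have a finite sum. Let $k(z)$ be the first maximizer, and let $R^z=K^z_{\theta_{k(z)}}$. Then
$$q_\theta\,d(K_\theta^z,R^z)\le[q_\theta-\gamma m]^++\sum_k\min\{q_\theta,\gamma c_kq_{\theta_k}\}\,s_{\theta\theta_k}.$$
Theorem 1 yields, for every $\gamma>0$,
$$e_\theta(R)\le\int[q_\theta-\gamma m]^+\mathrm d\nu+\sqrt{\gamma\varepsilon}\sum_k\sqrt{c_k}.\tag{5.2}$$

Now use the sequence defining $\bar P$, with $c_k=4^{-k}$. Then $\sum_k\sqrt{c_k}=1$ and $m\ge\sum_k8^{-k}q_{\theta_k}$. A random transformation cannot increase the mass of the positive part of a signed measure, so (5.1) follows. The integral in (5.1) vanishes as $\gamma\to\infty$ because $P_\theta\ll\bar P$. □

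Thus $\varepsilon=0$ implies classical sufficiency. That implies Blackwell sufficiency, which implies $\varepsilon=0$ by (2.6). By Theorem 2, $\varepsilon=0$ is also equivalent to $I$-sufficiency. These are conditions (n), (a), (c) and (d) of [7, Theorem 18].

**13.** A uniform bound is available when the *Shtarkov sum* [18]
$$\Lambda=\sup_{\Theta_0\subset\Theta\text{ finite}}\int\max_{\theta\in\Theta_0}p_\theta\,\mathrm d\mu\tag{5.3}$$
is finite. With no restriction on $|\Theta|$, the optimal power of $\varepsilon$ drops from $\frac12$ to $\frac14$.

**Theorem 5.** *(a) If $\Lambda<\infty$, then*
$$\delta\le\eta\le\sqrt\varepsilon+2\sqrt{\Lambda-1}\;\varepsilon^{1/4}\le3\sqrt\Lambda\,\varepsilon^{1/4}.\tag{5.4}$$

*(b) For all $\Lambda_0\in[2,\infty)$ and $\varepsilon_0\in(0,1]$, some finite model and statistic satisfy $\Lambda\le\Lambda_0$, $\varepsilon\le\varepsilon_0$ and*
$$\delta\ge\tfrac1{48}\min\big\{1,\sqrt{\Lambda_0}\,\varepsilon_0^{1/4}\big\}.\tag{5.5}$$

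*Proof.* (a) Fix $a>0$ and any $\theta_1$. As long as possible, choose $\theta_{n+1}$ so that
$$\int\big[q_{\theta_{n+1}}-\max_{k\le n}q_{\theta_k}\big]^+\mathrm d\nu>a.$$
The response to the measure $(\max_kp_{\theta_k})\,\mathrm d\mu$ majorizes every $Q_{\theta_k}$, so $\int\max_kq_{\theta_k}\mathrm d\nu\le\Lambda$. The procedure therefore stops at some $n\le1+(\Lambda-1)/a$. Applying (5.2) with $c_k=\gamma=1$ gives $\eta\le a+n\sqrt\varepsilon$. Take the infimum over $a$.

(b) Let $x$ be the minimum in (5.5), and put
$$m=\lceil x/\sqrt{\varepsilon_0}\rceil,\qquad t=\frac{x}{16m},\qquad\Theta=\{0,\dots,m\}.$$
Since $x\ge\sqrt{\varepsilon_0}$, we have $m\le2x/\sqrt{\varepsilon_0}$. The observation is either a symbol $*$ or a triple $(i,j,b)$ with $i\ne j$ in $\Theta$ and $b\in\{0,1\}$. The only nonzero probabilities are
$$P_i(i,j,0)=P_i(i,j,1)=P_j(i,j,1)=t,\qquad P_i(*)=1-3mt.$$
The statistic deletes $b$.

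- *Shtarkov sum.* We have $\Lambda\le1+2m(m+1)t\le1+mx/4\le1+\Lambda_0/2\le\Lambda_0$.
- *Loss of area.* By (2.4), $|C(P_i,P_j)|$ is the sum of the absolute determinants of all unordered pairs of vectors $(P_i(y),P_j(y))$. Merging two vectors, when no third direction lies strictly between them, lowers this sum by their absolute determinant. Here the directions are $(1,0)$, $(1,1)$ and $(0,1)$. The only nonparallel merges are $(t,0)+(t,t)$ and $(0,t)+(t,t)$. Hence $\varepsilon_{ij}=2t^2\le\varepsilon_0$.
- *Deficiency.* Take the uniform prior. Pay $1$ for a correct guess of $\theta$, $0$ for a wrong one, and $\frac23$ for abstaining. No posterior probability given $Z$ exceeds $\frac23$, so the best payoff from $Z$ is $\frac23$. The observation $Y$ reveals $\theta$ with probability $mt$. Item 3 gives $\delta\ge mt/3=x/48$. □

## 6. Other pairwise criteria

We return to models with $2\le M<\infty$ members. The criteria in [7, Theorem 18] agree at zero loss, but they tolerate positive losses to different degrees.

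**14.** For $i\ne j$ and $t\in(0,1)$, the loss of DeGroot statistical information is
$$\ell_{ij}(t)=\int\min\{tq_i,(1-t)q_j\}\,\mathrm d\nu-\int\min\{tp_i,(1-t)p_j\}\,\mathrm d\mu\ge0.\tag{6.1}$$
Define the following quantities, each maximized over ordered pairs $i\ne j$.

- $L_{\rm KS}$ is the distance $\sup_x|\mathbb F_{P_i\|P_j}(x)-\mathbb F_{Q_i\|Q_j}(x)|$, proposed in [7, (7.44)].
- $L_{\rm H}$ is the loss of the squared Hellinger distance $1-\int\sqrt{p_ip_j}\,\mathrm d\mu$.
- $L_{\rm I}$ is $I(V;Y)-I(V;Z)$, with $V$ equiprobable on $\{i,j\}$.
- $L_{\rm G}$ is $\sup_t\ell_{ij}(t)$.
- $L_\Delta$ is the loss of the Vincze-Le Cam divergence $\int(p_i-p_j)^2/(p_i+p_j)\,\mathrm d\mu$.

**15.** We recall the representation of divergences through statistical information [19], in the form needed here. Let $V$ be equiprobable on $\{i,j\}$, and put $X=\mathbb P[V=j|Y]$ and $U=\mathbb P[V=j|Z]=\mathbb E[X|Z]$. With $\Gamma(t,x)=\min\{t,x\}-tx$, (6.1) reads
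$$\ell_{ij}(t)=2\,\mathbb E[\Gamma(t,U)-\Gamma(t,X)].$$
If $\varphi$ is continuous and convex on $[0,1]$ and smooth inside, then $\varphi(x)+\int_0^1\Gamma(t,x)\varphi''(t)\,\mathrm dt$ is affine in $x$. Consequently,
$$\mathbb E[\varphi(X)]-\mathbb E[\varphi(U)]=\tfrac12\int_0^1\ell_{ij}(t)\,\varphi''(t)\,\mathrm dt.\tag{6.2}$$
Taking for $\varphi$ the negative binary entropy, $-2\sqrt{x(1-x)}$, and $2(2x-1)^2$, we obtain
$$L_{\rm I}=\max_{i\ne j}\int_0^1\frac{\ell_{ij}\,\mathrm dt}{2t(1-t)},\qquad L_{\rm H}=\max_{i\ne j}\int_0^1\frac{\ell_{ij}\,\mathrm dt}{4(t(1-t))^{3/2}},\qquad L_\Delta=8\max_{i\ne j}\int_0^1\ell_{ij}\,\mathrm dt.\tag{6.3}$$

The second integral in (6.1) equals $t\int_0^1\mathbb F_{P_i\|P_j}(\log\frac{1-t}{tx})\,\mathrm dx$, and the first has the same form. Using both orders of the pair gives $\ell_{ij}(t)\le\min\{t,1-t\}L_{\rm KS}$. Since $t(1-t)\le\frac14$ and $\int_0^{1/2}t^{-1/2}(1-t)^{-3/2}\mathrm dt=2$, it follows that
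$$L_{\rm I}\le L_{\rm H}\le L_{\rm KS}.\tag{6.4}$$

**16.** One weighted inequality covers all five criteria.

**Lemma 2.** *With $\omega(t)=\frac1{t+1/M}+\frac1{1-t+1/M}$,*
$$\eta^2\le2(M-1)\max_{i\ne j}\int_0^1\ell_{ij}(t)\,\omega(t)\,\mathrm dt.\tag{6.5}$$

*Proof.* Let $\chi(x)=x\log x$ and $\varphi(x)=\chi(x+1/M)+\chi(1-x+1/M)$, so that $\varphi''=\omega$. For a positive random variable $W$ with mean $w$, Pinsker's inequality states that
$$\mathbb E[\chi(W)]-\chi(w)\ge\frac{(\mathbb E|W-w|)^2}{2w}.$$
Apply it conditionally on $Z$ to $X+1/M$ and to $1-X+1/M$. Bayes' rule gives $U=q_j/(q_i+q_j)$ and $\mathbb E[\,|X-U|\mid Z]=2U(1-U)s_{ij}$. Hence (6.2) implies
$$\int\frac{q_i^2q_j^2}{(q_i+q_j)^3}\,s_{ij}^2\,\omega(U)\,\mathrm d\nu\le\tfrac12\int_0^1\ell_{ij}\,\omega\,\mathrm dt,\tag{6.6}$$
where integrands are taken to be zero if $q_i+q_j=0$.

Let $q=\sum_jq_j$ and $R^z=\sum_jq_j(z)K_j^z/q(z)$. By convexity,
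$$e_i(R)\le\sum_{j\ne i}\int\frac{q_iq_j}{q}\,s_{ij}\,\mathrm d\nu.$$
The Cauchy-Schwarz inequality and (6.6) give
$$e_i(R)^2\le\Big(\tfrac12\sum_{j\ne i}\int_0^1\ell_{ij}\,\omega\,\mathrm dt\Big)\sum_{j\ne i}\int\frac{(q_i+q_j)^3}{q^2\,\omega(U)}\,\mathrm d\nu.$$
Now $1/\omega(U)\le\min\{U,1-U\}+1/M$. Also $q_i+q_j\le q$ and $(q_i+q_j)\min\{q_i,q_j\}\le2q_iq_j$. The last integrand is thus at most $2q_iq_j/q+(q_i+q_j)/M$, and the last sum is at most $4$. □

**17. Theorem 6.** *Pair each loss $L$ with the factor $g(M)$ in the table.*

| $L$ | $L_{\rm KS},\ L_{\rm H},\ L_{\rm I}$ | $L_{\rm G}$ | $L_\Delta$ |
|---|---|---|---|
| $g(M)$ | $4M$ | $4M\log(M+1)$ | $M^2/4$ |

*(a) Every statistic for a model with $M$ members satisfies $\delta\le\eta\le\sqrt{g(M)L}$.*

*(b) There is a universal $c>0$ such that, for each of the five losses, every $M\ge2$ and every $x>0$, some model with $M$ members and some statistic satisfy $L\le x$ and $\eta\ge c\min\{1,\sqrt{g(M)x}\}$.*

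*Proof.* (a) Combine Lemma 2, (6.3) and (6.4) with, respectively,
$$\omega(t)\le\frac1{t(1-t)},\qquad\int_0^1\omega\,\mathrm dt=2\log(M+1),\qquad\omega(t)\le M+1.$$

(b) Let $N=\lfloor M/2\rfloor$, and take parameters $a_1,\dots,a_N,b_1,\dots,b_N$. If $M$ is odd, add one parameter under which $Y$ and $Z$ equal a new symbol. Pairs involving it lose nothing.

Fix $s\in(0,\frac12]$ and a law for a random size $n\in\{1,\dots,N\}$. Let $Z=(I,J,\xi)$ and $Y=(Z,\beta)$. Here $I\in\{1,\dots,N\}$, $J$ is a subset of $\{1,\dots,N\}$ of size $n$, and $\beta=\pm1$. The four components are independent, with the following laws.

- Under $a_i$: $I=i$; given $n$, $J$ is uniform; $\xi\sim\mathcal N(\frac12,1)$; and $\mathbb E\beta=s$.
- Under $b_j$: $I$ is uniform; given $n$, $J$ is uniform among the sets containing $j$; $\xi\sim\mathcal N(-\frac12,1)$; and $\mathbb E\beta=-s$.

The conditional laws of $Y$ given $Z$ are common within each group, and at distance $s$ between the groups. The group averages $\bar q_a$ and $\bar q_b$ of the densities of $Z$ differ only in the law of $\xi$. Averaging (2.2) over the $2N$ parameters and using the triangle inequality,
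$$\eta\ge\frac s2\int\min\{\bar q_a,\bar q_b\}\,\mathrm d\nu=s\,\Phi(-\tfrac12)\ge0.3\,s,\tag{6.7}$$
where $\Phi$ is the standard normal distribution function.

Pairs within a group lose nothing. For $(a_i,b_j)$, the supports meet on $\{I=i,\ j\in J\}$, which has probability $1/N$ under $b_j$. There the loglikelihood ratios of $Z$ and $Y$ are
$$T=\log n+\xi\quad\text{and}\quad T+h\beta,\qquad h=\log\frac{1+s}{1-s}\le3s.$$
Put $\tau=\log\frac t{1-t}$, and let $n,\xi,\beta$ have their laws under $b_j$. The loss (6.1) of this pair is
$$\ell(t)=\frac{1-t}N\,\mathbb E\big[\min\{1,\mathrm e^{\tau+T}\}-\min\{1,\mathrm e^{\tau+T+h\beta}\}\big]\le\frac sN\,\mathbb P[|\tau+T|<h].\tag{6.8}$$
To see the inequality, condition on $T$. The expectation vanishes if $|\tau+T|\ge h$, because $\mathbb E\,\mathrm e^{h\beta}=1$. It never exceeds $s$, because $\min\{1,uv\}\ge\min\{1,u\}\min\{1,v\}$ and $\mathbb E\min\{1,\mathrm e^{h\beta}\}=1-s$.

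We now choose the law of $n$.

- *For $L_{\rm G}$*, let $\log_2n$ be uniform on $\{0,\dots,m-1\}$, where $m=1+\lfloor\log_2N\rfloor$. The density of $T$ is at most $\frac1m(\frac1{\log2}+\frac1{\sqrt{2\pi}})\le\frac2m$. By (6.8), $L_{\rm G}\le12s^2/(Nm)$.
- *For $L_\Delta$*, let $n=N$. Since $\mathrm dt\le\mathrm e^\tau\mathrm d\tau$ and $\mathbb E\,\mathrm e^{-T}=\mathrm e/N$, (6.3) and (6.8) give $L_\Delta\le16\,\mathrm e\,s\sinh(h)/N^2$.
- *For the other three losses*, let $n=1$. In either order of the pair, the spectrum of $Z$ at $y\in\mathbb R$ is $\Phi(y-\frac12)/N$. That of $Y$ is $\mathbb E\,\Phi(y-\frac12-h\beta)/N$, with $\mathbb E\beta=s$. Taylor's formula gives $L_{\rm KS}\le(hs+h^2)/N\le12s^2/N$, and (6.4) covers $L_{\rm H}$ and $L_{\rm I}$.

In each case $L\le C_0s^2/g(M)$ for a universal $C_0$. Choose $s=\min\{\frac12,\sqrt{g(M)x/C_0}\}$ and apply (6.7). □

Unlike the lower bounds in Theorems 3 and 5, Theorem 6(b) concerns insufficiency only.

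## 7. Conclusions

On a standard observation space, the pairwise Neyman-Pearson areas measure how far a statistic is from sufficiency. With $M$ hypotheses and a loss of area $\varepsilon$, the largest possible deficiency and insufficiency both equal $\psi((M-1)\sqrt\varepsilon)$. The worst statistic hides the true parameter in a random list.

For general dominated models the control is pointwise in the parameter, and it becomes uniform when the Shtarkov sum is finite. For finite models, the other pairwise criteria force vanishing insufficiency exactly when their losses are small compared with $1/M$ (spectra, Hellinger distance, mutual information), $1/(M\log M)$ (DeGroot information), or $1/M^2$ (Vincze-Le Cam divergence). We have not determined the best constants in Theorems 5 and 6.
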